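\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage{xcolor}
\usepackage{enumitem}
\usepackage{parskip}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\algrenewcommand\algorithmiccomment[1]{\hfill \textcolor{gray}{// #1}}
\usepackage[colorlinks,linkcolor={red!75!black},citecolor={blue!75!black}]{hyperref}
\usepackage[nameinlink,capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand*\calA{\mathcal{A}}
\newcommand*\calL{\mathcal{L}}
\newcommand*\calE{\mathcal{E}}
\newcommand*\bbN{\mathbb{N}}
\newcommand*\bbR{\mathbb{R}}
\newcommand*\low{\mathrm{low}}

\title{\bfseries A Short Proof for Time-Sensitive Language Generation:\\ Fixed Thresholds Suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
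\maketitle

\begin{abstract}
We revisit language generation in the limit when each string of the target language has a deadline determined by its rank. Ganju, McVoy, Dughmi and Teng~\cite{GMDT} proved that, for every superlinear deadline function, a randomized generator can produce half of the target on time while hallucinating at an essentially optimal vanishing rate. Their proof applies two reductions to the density theorem of Kleinberg and Wei~\cite{KW2}. We give a short, direct counting proof that relies on no earlier result. The main idea is to let each candidate language constrain only the strings beyond a threshold fixed before the game begins. Only $\sqrt{i}$ candidates then bear on the first $i$ strings of the target, and each of them can be refuted only once. Our generator is deterministic, and it keeps density $1/2$ even if the adversary reveals just an arbitrary infinite subset of the target.
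\end{abstract}

\section{Introduction}

A useful language model must do several things at once. Its outputs should be valid, they should be varied, and the most natural ones should not be long in coming. A recent line of theory asks which of these demands can be met together when nothing is assumed about the architecture of the model or the distribution of its data.

The setting for this theory is \emph{language generation in the limit}, which Kleinberg and Mullainathan~\cite{KM} developed from the identification model of Gold~\cite{Gold} and Angluin~\cite{Angluin}. An adversary lists an unknown member of a countable collection of languages, and a generator answers each example with a new string. Validity can always be achieved after finitely many mistakes~\cite{KM}. Kleinberg and Wei~\cite{KW} measured variety by the lower density of the outputs in the target, and later showed that density $1/2$ is compatible with eventual validity~\cite{KW2}.

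Ganju, McVoy, Dughmi and Teng~\cite{GMDT} formalized the third demand by counting the $r$th string of the target only if it is output by a deadline $D(r)$. They showed that a generator must then make infinitely many mistakes on some instances if it is to guarantee positive density. Their main theorem says that rare mistakes are enough: for superlinear $D$, timely density $1/2$ is achievable with any budget of $\omega(D^{-1}(t))$ mistakes in the first $t$ rounds.

Their proof has three layers. The first trades per-string deadlines for per-prefix deadlines on a new time scale, which is built by diagonalization. The second mixes random guesses into a generator that ignores deadlines, and controls the result by Chernoff's and Freedman's inequalities and the Borel--Cantelli lemma. The third is that generator itself, which is imported from~\cite{KW2}. Cai, Li, Shen, Wang and Zhang~\cite{CLSWZ} have since simplified the third layer considerably. Their algorithm follows a chain of critical languages, widens its scope after exponentially long waits, and backtracks when its guess is refuted; a charging lemma bounds the loss from the refutations. Their argument followed by the two reductions of~\cite{GMDT} is the simplest earlier proof that we know.

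We replace all three layers by a single count. The starting point is to let the number of candidate languages consulted depend on \emph{the string being considered}, rather than on the time or on the history of play. As far as a given prefix of the target is concerned, the game then splits into a few phases, and within each phase the generator keeps pace with the adversary. Deadlines are met by working slowly through one fixed list of strings. We set up the model and summarize the results below, and \cref{app:related} describes what we borrow from earlier work.

\subsection{Technical Preliminaries}

\textbf{Basic Notation.}
We identify the universe of strings, in its preference order, with $\bbN=\{1,2,\ldots\}$. A \emph{language} is an infinite subset of $\bbN$. Given a collection $\calL=(L^1,L^2,\ldots)$, we write $\ell^j_r$ for the $r$th smallest string of $L^j$. An \emph{enumeration} of a language $K$ is a sequence, possibly with repetitions, whose set of terms is $K$. The set of enumerations of $K$ is $\calE(K)$.

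\textbf{The Language Generation Game.}
The generator $\calA$ knows $\calL$. The adversary privately picks a target $K=\{k_1<k_2<\cdots\}\in\calL$ and an enumeration $E=(e_1,e_2,\ldots)\in\calE(K)$. We put $K_i=\{k_1,\ldots,k_i\}$. A string is \emph{used} once it has been revealed by the adversary or output by the generator. In round $t$ the adversary reveals $e_t$, and then the generator outputs an unused string $o_t$, which may be any function of $e_1,\ldots,e_t$. The adversary \emph{claims} $e_t$ in round $t$ if $e_t$ was unused when that round began. A language is \emph{consistent} in round $t$ if it contains $e_1,\ldots,e_t$. Thus $K$ is always consistent, and a language that loses consistency never regains it.

\textbf{Hallucination and Consistency.}
An output outside $K$ is a \emph{hallucination}. A generator that hallucinates finitely often on every instance is \emph{eventually consistent}. The \emph{hallucination rate} is
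\[
    H_{\calA}^{\calL,K,E}(t):=\frac{|\{o_1,\ldots,o_t\}\setminus K|}{t},
\]
or the expectation of this quantity if $\calA$ is randomized.

\textbf{Breadth and Timeliness.}
Given a deadline function $D:\bbN\to\bbN$, the string $k_r$ is generated \emph{on time} if it is one of $o_1,\ldots,o_{D(r)}$. Let $\mu_i(\calA(E),K,D)$ be the fraction of $K_i$ that is generated on time. The \emph{timely lower density} of $\calA$ is
\[
    \mu_{\low}(\calA,D):=\inf_{\calL}\ \inf_{K\in\calL}\ \inf_{E\in\calE(K)}\ \liminf_{i\to\infty}\mu_i(\calA(E),K,D),
\]
where $\calL$ ranges over countable collections. Finally, $D^{-1}(t):=\min\{n: D(n)\ge t\}$.

\subsection{Overview of Results}

Our main contribution is a self-contained proof of the main theorem of~\cite{GMDT}, which is their Theorem~3 and our \cref{thm:main}. The whole proof is in \cref{sec:main} and consists of two short lemmas and a count. It gives somewhat more than the original statement, since the generator uses no randomness.

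The same proof covers the other two data models for which~\cite{GMDT} state theorems (\cref{thm:models}). Under partial enumeration it improves their timely density from $\alpha/2$ to $1/2$, whatever the density $\alpha$ of the revealed strings. With one branch of the algorithm deleted, it also reproves the density theorem of~\cite{KW2} (\cref{sec:discussion}).

\section{Timely Dense Generation from Fixed Thresholds}\label{sec:main}

In this section we state the theorem, describe the generator, and deduce the theorem from two lemmas. The admissible deadlines and hallucination rates are those of~\cite{GMDT}.

\begin{definition}[Feasible Profile]
    A pair of functions $D:\bbN\to\bbN$ and $H:\bbN\to\bbR_{\ge0}$ is a feasible profile if $D$ is non-decreasing, discrete convex and superlinear, $H$ is non-increasing with limit $0$, and $tH(t)/D^{-1}(t)\to\infty$.
\end{definition}

\begin{theorem}[Deterministic Timely Dense Generation]\label{thm:main}
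    For every feasible profile $(D,H)$ there is a deterministic generator $\calA$ with $\mu_{\low}(\calA,D)=1/2$ such that, for every countable $\calL$, every $K\in\calL$ and every $E\in\calE(K)$,
    \[
        H_{\calA}^{\calL,K,E}(t)\le H(t)\qquad\text{for all sufficiently large } t.
    \]
\end{theorem}

The time from which this bound holds depends on $K$ and $E$. The statement in~\cite{GMDT} is displayed with a supremum over $K$ and $E$, but its proof (their Appendix~D.2) also fixes $K$ and $E$ before choosing that time. It has to be read in this way, because no generator meets the bound from one time that serves all instances (\cref{app:quantifiers}).

Feasibility gives $H>0$ and $tH(t)\to\infty$. We may assume $H\le1$, since replacing $H$ by $\min\{H,1\}$ changes finitely many values. We will not need the convexity of $D$. Before the game begins, the generator fixes \emph{thresholds} $\theta_1\le\theta_2\le\cdots$, a \emph{master list} $w_1,w_2,\ldots$, and a \emph{budget} $b(t)$:
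\[
    \theta_j:=\max_{p\le j}\ \ell^p_{j^2},
    \qquad\qquad
    w_{2^{j-1}(2r-1)}:=\ell^j_r,
    \qquad\qquad
    b(t):=\min_{u\ge t}\left\lceil \frac{uH(u)}{2}\right\rceil .
\]
So $\theta_j$ is the first point by which each of $L^1,\ldots,L^j$ has $j^2$ strings. The master list interleaves all the languages, giving every $2^j$th position to $L^j$. The budget is about half the permitted number of hallucinations, made monotone. The generator is \cref{alg:main}. Its set $X$ is never empty, so it always outputs an unused string.

\begin{algorithm}[ht]
\caption{\textsf{S}peculate or \textsf{S}ieve (round $t$, after $e_t$ is revealed)}\label{alg:main}
\begin{algorithmic}[1]
\If{$w_{b(t)}$ is unused}
    \State $o_t\gets w_{b(t)}$ \Comment{speculative round}
\Else
    \State $X\gets$ the set of unused strings \Comment{sieve round}
    \For{$j=1,\ldots,t$}
        \If{$L^j$ is consistent, $\theta_j\le\min X$, and $X\cap L^j\ne\emptyset$}
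            \State $X\gets X\cap L^j$
        \EndIf
    \EndFor
    \State $o_t\gets\min X$
\EndIf
\end{algorithmic}
\end{algorithm}

For the rest of the section, fix $\calL$, a target $K=L^a$ and an enumeration $E$ of $K$. There is one lemma for each kind of round.

\begin{lemma}[Sieve Rounds]\label{lem:sieve}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
    \item Only finitely many sieve rounds produce a hallucination.
    \item Suppose that in a sieve round $t$ the string $y$ is unused and belongs to every consistent $L^j$ with $\theta_j\le y$. Then $o_t\le y$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Speculative Rounds]\label{lem:spec}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
    \item At most $tH(t)/2+1$ of the rounds $1,\ldots,t$ are speculative.
    \item For $t\ge1$ and $n\ge0$, at most $nH(t)+1$ of the rounds $t+1,\ldots,t+n$ are speculative.
    \item Fix $j$. Every string of $L^j$ is eventually used, and for all large $r$ the string $\ell^j_r$ is used by the end of round $D(r)$.
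\end{enumerate}
\end{lemma}

\begin{proof}[Proof of \cref{thm:main}]
    \textbf{Hallucination.} By \cref{lem:sieve}(a) and \cref{lem:spec}(a), the first $t$ rounds produce at most $tH(t)/2+O(1)$ hallucinations. This is at most $tH(t)$ for large $t$.

    \textbf{Timeliness.} Let $G_i$ be the number of strings of $K_i$ that the generator ever outputs, and $A_i$ the number that the adversary ever claims. By \cref{lem:spec}(c) we have $G_i+A_i=i$. A used string cannot be output later, so the same lemma shows that all but finitely many outputs in $K$ are on time. For $\mu_{\low}(\calA,D)\ge1/2$ it is therefore enough to prove $\liminf_i G_i/i\ge1/2$.

    \textbf{Density.} Fix $\epsilon\in(0,1)$. Choose $T$ so that $H(T)\le\epsilon$ and no sieve round after $T$ hallucinates, and let $i\ge a^2$. If $j>\sqrt i$, then $j>a$ and so $\theta_j\ge k_{j^2}>k_i$. Hence at most $\sqrt i$ indices $j$ satisfy $\theta_j\le k_i$; call the corresponding languages \emph{relevant}. Each loses consistency at most once. The rounds after $T$ therefore split into at most $\sqrt i+1$ intervals, or \emph{phases}, on each of which the set of consistent relevant languages is constant.

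    Consider a phase in which the adversary claims $c$ strings of $K_i$ and the generator outputs $g$ strings of $K_i$. We show that
    \begin{equation}\label{eq:phase}
        g\ge(1-\epsilon)c-2 .
    \end{equation}
    We may assume $c\ge1$. Let the phase begin in round $t+1$, and let the last of the $c$ strings be $y$, claimed in round $t+n+1$. Then $n\ge c-1$. In each of the rounds $t+1,\ldots,t+n$, the string $y$ is unused. It also lies in every consistent relevant language, since those languages are still consistent after $y$ is revealed. As $y\le k_i$, every $L^j$ with $\theta_j\le y$ is relevant, and \cref{lem:sieve}(b) applies. Each sieve round among these $n$ rounds thus outputs a string of $K$ that is at most $y$, and hence lies in $K_i$. By \cref{lem:spec}(b) there are at least $(1-\epsilon)n-1$ such rounds, which gives \eqref{eq:phase}.

    The adversary claims at most $T$ strings before the first phase. Summing \eqref{eq:phase} over the phases gives
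    \[
        G_i\ \ge\ (1-\epsilon)(A_i-T)-2(\sqrt i+1)\ \ge\ A_i-\epsilon i-o(i).
    \]
    Since $A_i=i-G_i$, we obtain $\liminf_i G_i/i\ge(1-\epsilon)/2$, and $\epsilon$ was arbitrary.

    \textbf{Equality.} The standard adversary shows that $\mu_{\low}(\calA,D)\le1/2$. In round $t$ it reveals the least unrevealed string of $K$ if $t$ is a square, and the least unused string of $K$ otherwise. Because $\calA$ is deterministic, this defines a fixed enumeration of $K$. Each round $t\le i/2$ begins with fewer than $i$ strings used, so the adversary claims a string of $K_i$ in each such round with $t$ not a square. Thus $A_i\ge\lfloor i/2\rfloor-\sqrt i$, and $\limsup_i G_i/i\le1/2$.
\end{proof}

The next two subsections prove the lemmas in full.

\subsection{Discussion of \cref{lem:sieve}: Thresholds Cost Finitely Many Mistakes}

The threshold $\theta_j$ prevents $L^j$ from rejecting small strings. When $L^j$ is a wrong candidate, this protects the early part of the target. When $L^j$ is the target, it may let some hallucinations through, but only finitely many strings lie below $\theta_j$ and none is output twice. This is why the thresholds can be as large as the density count requires.

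\begin{proof}[Proof of \cref{lem:sieve}]
    (a) Each of $L^1,\ldots,L^{a-1}$ either contains every string of $E$ or eventually loses consistency. So in every sufficiently late sieve round the loop reaches $j=a$, and at that moment $X$ still contains all unused strings of $E$. There are infinitely many of these, so $X\cap K\ne\emptyset$. If $\theta_a\le\min X$, then $X$ is replaced by $X\cap K$ and $o_t\in K$. Otherwise $\min X<\theta_j$ for all $j\ge a$, so $X$ does not change again and $o_t<\theta_a$. Outputs are distinct, so the second case occurs fewer than $\theta_a$ times.

    (b) Initially $y\in X$. As long as $y\in X$, the loop intersects $X$ only with consistent languages $L^j$ for which $\theta_j\le\min X\le y$, and all of these contain $y$. Hence $y$ is never removed, and $o_t=\min X\le y$.
\end{proof}

\subsection{Discussion of \cref{lem:spec}: One List Meets the Deadlines of Every Language}

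The $r$th string of any fixed language has position $O(r)$ in the master list, while feasibility lets the generator pass $\omega(r)$ positions by time $D(r)$. The monotonicity of $H$ keeps the speculative rounds from bunching together, which is what makes random timing unnecessary.

\begin{proof}[Proof of \cref{lem:spec}]
    The function $b$ is non-decreasing and unbounded, and $b(1)=1$ because $0<H\le1$. If $u\ge t$ attains the minimum that defines $b(t)$, then $(u+n)H(u+n)\le uH(u)+nH(t)$, and therefore
    \begin{equation}\label{eq:budget}
        b(t+n)\le b(t)+\lceil nH(t)/2\rceil .
    \end{equation}
    In particular $b$ grows in steps of at most $1$. The algorithm ensures that $w_{b(t)}$ is used by the end of round $t$, so all of $w_1,\ldots,w_{b(t)}$ are used by then. It also follows that a round $t>1$ can be speculative only if $b(t)>b(t-1)$. Now (a) follows from $b(t)\le\lceil tH(t)/2\rceil$, and (b) follows from \eqref{eq:budget}.

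    For (c), the string $\ell^j_r$ occurs among the first $2^jr$ entries of the master list, so it is eventually used. Every $u>D(r)$ has $D^{-1}(u)>r$. If $r$ is large, feasibility then gives $uH(u)/2>2^jr$ for all $u>D(r)$. Hence $b(D(r)+1)>2^jr$, and so $b(D(r))\ge2^jr$. Thus $\ell^j_r$ is used by the end of round $D(r)$.
\end{proof}

\section{Discussion and Open Problems}\label{sec:discussion}

The two branches of \cref{alg:main} have separate jobs. Speculation ensures that one of the players takes almost every string by its deadline, and the sieve ensures that the generator takes about as many strings as the adversary.

If we delete the first branch and sieve in every round, the generator is eventually consistent by \cref{lem:sieve}(a). Inequality~\eqref{eq:phase} becomes $g\ge c-1$, and $G_i+A_i=i$ still holds because $E$ lists all of $K$. We get $G_i\ge i/2-O(\sqrt i)$, which recovers the deadline-free density $1/2$ of~\cite{KW2,CLSWZ}.

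Our count looks inside the generator, so it does not yield the black-box reduction of~\cite{GMDT}, which is of independent interest. Their impossibility and upper-density results are separate theorems that we have not revisited.

One question concerns randomness. The value $1/2$ is optimal for deterministic generators, but without deadlines a randomized generator can reach $1-1/e$ against an oblivious adversary~\cite{CLSWZ}. Does a randomized sieve reach $1-1/e$ under every feasible profile, with a comparably short analysis?

\appendix
\crefalias{section}{appendix}

\section{Additional Discussion of Related Work}\label{app:related}

The deadline model and the theorem are due to Ganju et al.~\cite{GMDT}. So is the plan of mixing rare speculation into an eventually consistent generator, along with the observation that speculation makes the two players jointly exhaust each prefix in time. Strauss, Butoi and Cotterell~\cite{SBC} use a fixed sparse set of exploration rounds to sweep the universe, in a model without deadlines. They show that this recovers the strings the adversary withholds; see also Li et al.~\cite{Flood}. Our master list sweeps the languages instead of the universe, using the dovetailing familiar from Levin's universal search~\cite{Levin}.

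The sieve also has predecessors. The observation that the finitely many candidates before the target eventually stop causing trouble goes back to Kleinberg and Mullainathan~\cite{KM}. Charikar and Pabbaraju~\cite{CP} intersect consistent languages greedily in order of index, and Kleinberg and Wei~\cite[Theorem~2.1]{KW2} use such intersections for partial enumeration. What we add to this loop is the test $\theta_j\le\min X$. Confining the $j$th requirement to large numbers, so that few requirements affect any initial segment, is an old device in computability theory, as in Post's construction of a simple set~\cite{Post}.

The closest density argument is that of Cai et al.~\cite{CLSWZ}. They observe that a generator which outputs the least unused string of its current guess matches the adversary, except in rounds that refute the guess. Our inequality~\eqref{eq:phase} rests on the same principle. The difference lies in how the refutations are bounded. They point out that the algorithm of~\cite{KM} can have density zero when its scope is any monotone unbounded function of time. They therefore adjust the scope adaptively and charge each refutation to earlier outputs. With a scope that depends on the string, the refutations that matter to $K_i$ are bounded by the number of relevant languages, so no waiting, backtracking or charging is needed.

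\section{The Order of Quantifiers in the Hallucination Bound}\label{app:quantifiers}

This appendix is not needed for \cref{thm:main}. It shows how far the time from which the hallucination bound holds can be made independent of the instance.

\begin{proposition}[No Common Starting Time]\label{prop:no-uniform}
    There is a countable collection $\calL$ such that every generator $\calA$, randomized or not, satisfies $\sup_{K\in\calL}\sup_{E\in\calE(K)}H_{\calA}^{\calL,K,E}(t)\ge1/3$ for every $t$. This holds even if enumerations may not repeat strings.
\end{proposition}

\begin{proof}
    Let $P$ and $Q$ be the sets of even and odd numbers, and let $\calL$ consist of $F\cup P$ and $F\cup Q$ for all finite $F\subset\bbN$. Given $t$, draw $e_1,\ldots,e_t$ uniformly without replacement from $\{1,\ldots,3t\}$, and put $F=\{e_1,\ldots,e_t\}$. This sequence extends to repetition-free enumerations of both $F\cup P$ and $F\cup Q$.

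    Fix $s\le t$ and condition on $e_1,\ldots,e_s$ and the coins of $\calA$. The output $o_s$ is then determined and differs from $e_1,\ldots,e_s$, so it lies in $F$ with probability at most $(t-s)/(3t-s)\le1/3$. An output outside $F$ is a hallucination for one of the two targets. The two hallucination rates at time $t$ therefore sum to at least $2/3$ on average over the draw, and for some draw one of them is at least $1/3$.
\end{proof}

When repetitions are allowed, dependence on $E$ is also unavoidable. Both $Q$ and $\{1\}\cup P$ have enumerations that begin with $t$ copies of $1$, and on these the two hallucination rates at time $t$ sum to $1$. Without repetitions, the non-uniform generation argument of~\cite{CP} removes the dependence on $E$.

\begin{proposition}[Uniformity over Repetition-Free Enumerations]
    Let $\calA$ be \cref{alg:main}. For every $\calL$ and $K\in\calL$ there is a time $t_0$ such that $H_{\calA}^{\calL,K,E}(t)\le H(t)$ for all $t\ge t_0$ and all repetition-free $E\in\calE(K)$.
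\end{proposition}

\begin{proof}
    Let $K=L^a$. Choose $M\ge a$ larger than the size of every finite set that is an intersection of some of $L^1,\ldots,L^a$. Consider a sieve round $t\ge M$ at the moment when the loop reaches $j=a$. Then $X\cap K$ is the unused part of an intersection of consistent languages among $L^1,\ldots,L^a$. That intersection contains the $t$ distinct strings $e_1,\ldots,e_t$, so it is infinite, and $X\cap K\ne\emptyset$. As in \cref{lem:sieve}(a), either $o_t\in K$ or $o_t<\theta_a$. The first $t$ rounds thus produce at most $tH(t)/2+1+M+\theta_a$ hallucinations, whatever $E$ is.
\end{proof}

\section{Extensions to Other Data Models}\label{app:models}

Ganju et al.~\cite{GMDT} also prove their theorem for two other kinds of data. Under \emph{partial enumeration}~\cite{KW2}, the sequence $E$ enumerates an infinite subset of $K$. They obtain timely density $\alpha/2$ when this subset has lower density at least $\alpha$ in $K$. Under \emph{finite contamination}~\cite{MVYZ}, the sequence $E$ enumerates a set whose symmetric difference with $K$ is finite, and they obtain timely density $1/2$.

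\begin{theorem}[Partial Enumeration and Finite Contamination]\label{thm:models}
    Fix a feasible profile $(D,H)$ and either data model. There is a deterministic generator $\calA$ such that, for every countable $\calL$, every $K\in\calL$ and every admissible $E$,
    \[
        \liminf_{i\to\infty}\mu_i(\calA(E),K,D)\ge\tfrac12
        \qquad\text{and}\qquad
        H_{\calA}^{\calL,K,E}(t)\le H(t)\ \text{ for all sufficiently large } t.
    \]
\end{theorem}

\begin{proof}
    The proofs of the two lemmas, and the first three steps in the proof of \cref{thm:main}, use only two properties of $E$: its terms lie in $K$, and infinitely many of them are distinct. In particular, the identity $G_i+A_i=i$ came from the master list. These proofs therefore apply unchanged to partial enumeration.

    For finite contamination, run \cref{alg:main} on the countable collection $\calL'$ of all sets that differ from a member of $\calL$ in finitely many strings. Then $E$ enumerates some $K'\in\calL'$. By the proof of \cref{thm:main}, the set of outputs has lower density at least $1/2$ in $K'$, and at most $tH(t)/2+O(1)$ of the first $t$ outputs lie outside $K'$. Both statements remain true with $K$ in place of $K'$, since the two sets differ finitely. Finally, $K\in\calL'$, and the proof of \cref{lem:spec} assumes nothing about $E$. Part (c) of that lemma shows that all but finitely many outputs in $K$ are on time.
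\end{proof}

\end{document}
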